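# A SHORT PROOF OF MATÚŠ'S PRODUCT FORMULA FOR MAXIMUM-ENTROPY EXTENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matúš (1994) considered consistent systems of probability measures on finite sets, indexed by the maximal cliques of a finite graph. He expressed their maximum-entropy extensions as products over the maximal prime sets and the relatively minimal separating cliques. His formula is proved here in full, zero probabilities included, without the structure theory of graph decompositions. The graph is split along cliques in an arbitrary way, and the resulting exponents are read off from two linear identities.

## 1. INTRODUCTION

Fix a finite simple undirected graph $G=(N,E)$ with $N\neq\emptyset$, and a finite nonempty set $X_i$ for each $i\in N$. For $J\subset N$ put $X_J=\prod_{i\in J}X_i$; the sign $\subset$ allows equality. We write $x_J$ for the projection of a point $x$ to $X_J$, $P^J$ for the corresponding marginal of a probability measure $P$, and $h(P)$ for the Shannon entropy. A *clique* is any set of pairwise adjacent vertices, possibly empty.

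Let $\mathbf Q$ assign a probability measure $Q_I$ on $X_I$ to each maximal clique $I$. Throughout, $\mathbf Q$ is assumed *consistent*: all $Q_I$ are marginals of one measure on $X_N$. Marginalization then defines $Q_K$ unambiguously for every clique $K$.

For $J\subset N$, let $\mathbf Q^J$ consist of the measures $Q_K$ for the cliques $K\subset J$. The probability measures on $X_J$ with these marginals are the *extensions* of $\mathbf Q^J$. They form a nonempty compact convex set, on which the continuous and strictly concave function $h$ has a unique maximizer
$$\pi_J=\pi_J(\mathbf Q^J).$$
In particular, $\pi_K=Q_K$ for a clique $K$, and $\pi_N=\pi_N(\mathbf Q)$ is the *maximum-entropy extension* of $\mathbf Q$.

The theorem of Matúš (1994) writes $\pi_N$ as a product of powers of the measures $\pi_J$, with explicit exponents depending only on $G$. Some product of this kind is easily obtained by splitting $G$ repeatedly along cliques. The difficulty is to identify the exponents. Earlier arguments choose the splits carefully and follow the maximal prime sets and the separators through the process. We allow any splits, and observe that the same expansion applies to two elementary counting functions. Their values determine the exponents.

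Beyond the uniqueness of $\pi_J$, the only result we quote is the nonnegativity of conditional mutual information (Cover and Thomas (2006), Section 2.6): every probability measure $P$ on $X_{U\cup V}$ satisfies
$$h(P)\le h(P^U)+h(P^V)-h(P^{U\cap V}).\tag{1}$$

Section 2 introduces the counting functions, Section 3 computes the exponents, and Section 4 proves the formula. Earlier work is discussed in Section 5.

## 2. GRAPH-THEORETICAL PRELIMINARIES

Three facts on graphs are needed. Each is proved from the definitions in the Appendix.

The *components* of $J\subset N$ are the vertex sets of the connected components of the induced subgraph $G_J$. Their number is $c(J)$, with $c(\emptyset)=0$. A set $L\subset N$ is *prime* if $c(L-K)\le1$ for every clique $K$. Thus cliques are prime. As in Matúš (1994), $\vee_{\rm pr}(G)$ stands for the family of inclusion-maximal prime sets.

A *split* of $M\subset N$ is a pair $(U,V)$ of proper subsets of $M$ such that $U\cup V=M$, the set $S=U\cap V$ is a clique, and no edge joins $U-S$ to $V-S$. Every nonprime $M$ has a split: take a clique $K$ with $c(M-K)\ge2$ and a component $C$ of $M-K$, and put $U=C\cup(M\cap K)$ and $V=M-C$.

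A real function $f$ on the subsets of $N$ is *additive* if
$$f(M)=f(U)+f(V)-f(U\cap V)$$
for every split $(U,V)$ of every $M\subset N$. Below, $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

**Fact A.** Let $T$ be prime. If $(U,V)$ is a split of $M\supset T$, then $T\subset U$ or $T\subset V$. The function $J\mapsto[T\subset J]$ is additive.

**Fact B.** For every $T\subset N$, the function $J\mapsto 1-c(J-T)$ is additive.

The *boundary* $\partial C$ of $C\subset N$ consists of the vertices outside $C$ that have a neighbour in $C$. The *index* of a clique $K$ is
$$\iota_G(K)=|\{C;\ C\text{ is a component of }N-K,\ \partial C=K\}|-1 .$$
The cliques with $\iota_G(K)\ge1$ are the *relatively minimal separating cliques*. They form the family ${}_{\rm r}\wedge_{\rm sc}(G)$, which contains $\emptyset$ when $G$ is disconnected.

**Fact C.** If $T$ is a clique, then $\iota_G(K)\geq 0$ for every proper subset $K$ of $T$, and
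$$\sum_{K\subset T}\iota_G(K)=c(N-T)-1 .$$

## 3. THE EXPONENTS

Start with a list whose only entry is $N$. While the list has a nonprime entry, replace it by the two sets $U,V$ of any of its splits, and record $U\cap V$ as a *cut*. The process stops because each entry is replaced by two smaller ones. It leaves prime sets $J_0,\dots,J_m$, called *pieces*, and cuts $S_1,\dots,S_m$, possibly with repetitions. Put
$$\kappa(J)=|\{i;\ J_i=J\}|-|\{i;\ S_i=J\}|,\qquad J\subset N .$$
Pieces are prime and cuts are cliques. Hence *$\kappa$ vanishes on nonprime sets and can be negative only on cliques*. Expanding an additive function $f$ along the chosen splits gives
$$f(N)=\sum_{J\subset N}\kappa(J)f(J).\tag{2}$$

**Lemma 1.** *However the splits are chosen, $\kappa$ equals $1$ on $\vee_{\rm pr}(G)$, equals $-\iota_G$ on ${}_{\rm r}\wedge_{\rm sc}(G)$, and vanishes elsewhere.*

**Proof.** For a prime set $T$, Fact A and (2) give
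$$\sum_{J\supset T}\kappa(J)=1 .\tag{3}$$
If $T$ is maximal prime, then $\kappa$ vanishes on its proper supersets, so $\kappa(T)=1$.

For a clique $T$ and a prime set $J$, the definition of primality gives $1-c(J-T)=[J\subset T]$. Hence Fact B, (2) and Fact C give
$$\sum_{J\subset T}\kappa(J)=1-c(N-T)=-\sum_{J\subset T}\iota_G(J).\tag{4}$$
By induction on $|T|$, we get $\kappa(T)=-\iota_G(T)$ for every clique $T$.

Finally, let $T$ be a prime set in neither of the two families. Then $\kappa(T)\ge0$, since $T$ is either not a clique or a clique with $\iota_G(T)\le0$. If $T$ is properly contained in a clique, then $\kappa(T)=-\iota_G(T)\le0$ by Fact C. Otherwise all terms of (3) with $J\ne T$ are nonnegative, and a maximal prime set containing $T$ contributes 1, so again $\kappa(T)\le0$. Thus $\kappa(T)=0$. ∎

## 4. THE PRODUCT FORMULA

Entropy is needed only for a single split, where the argument is classical.

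**Lemma 2.** *Let $\mathbf Q$ be consistent, let $(U,V)$ be a split of $M\subset N$, and put $S=U\cap V$. Then $\pi_M=\pi_U\pi_V/Q_S$, the quotient being zero where $Q_S$ vanishes. Moreover, $\pi_U$ and $\pi_V$ are marginals of $\pi_M$.*

**Proof.** Both $\pi_U$ and $\pi_V$ have the marginal $Q_S$. So $R=\pi_U\pi_V/Q_S$ is a probability measure on $X_M$ with marginals $\pi_U$ and $\pi_V$. Every clique in $M$ lies in $U$ or $V$ by Fact A, so $R$ extends $\mathbf Q^M$. The marginals of $P=\pi_M$ on $U$ and $V$ extend $\mathbf Q^U$ and $\mathbf Q^V$. Therefore, by (1),
$$h(P)\le h(P^U)+h(P^V)-h(Q_S)\le h(\pi_U)+h(\pi_V)-h(Q_S)=h(R).$$
The maximizer is unique, so $P=R$. ∎

**Theorem** (Matúš (1994)). *For every finite graph $G$, finite state spaces $X_i$, and consistent system $\mathbf Q$ indexed by the maximal cliques of $G$,*
$$\pi_N(\mathbf Q)=\frac{\prod\{\pi_L(\mathbf Q^L);\ L\in\vee_{\rm pr}(G)\}}{\prod\{Q_K^{\,\iota_G(K)};\ K\in{}_{\rm r}\wedge_{\rm sc}(G)\}}\ .$$
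*Precisely, at the points of $X_N$ where $\pi_N(\mathbf Q)$ is positive, all factors are positive and the equality holds. At every other point some factor of the numerator vanishes.*

**Proof.** Split $N$ as in Section 3, and let $x\in X_N$.

Suppose $\pi_N(x)>0$. For every entry or cut $J$ arising in the process, $\pi_J$ is a marginal of $\pi_N$ by Lemma 2, so $\pi_J(x_J)>0$. Applying Lemma 2 at each split, we obtain
$$\pi_N(x)=\frac{\prod_{i=0}^m\pi_{J_i}(x_{J_i})}{\prod_{i=1}^m\pi_{S_i}(x_{S_i})}=\prod_{J:\ \kappa(J)\ne0}\pi_J(x_J)^{\kappa(J)} .$$
By Lemma 1, this is the stated formula.

Suppose $\pi_N(x)=0$. In Lemma 2, if $\pi_M$ vanishes at a point, then so does $\pi_U$ or $\pi_V$ (both do if $Q_S$ does). Hence $\pi_J(x_J)=0$ for some piece $J$. If $J$ is not a clique, then $\kappa(J)>0$, so $J\in\vee_{\rm pr}(G)$ by Lemma 1. If $J$ is a clique, choose $L\in\vee_{\rm pr}(G)$ containing it. Then $\pi_J=Q_J$ is a marginal of $\pi_L$, so $\pi_L(x_L)=0$. ∎

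## 5. COMMENTS

**5.1. Discussion of references.** The Theorem and the index $\iota_G$ are due to Matúš (1994). Related indices defined by counting components appear in Darroch et al. (1980) and Lauritzen et al. (1984). Repeated splitting along cliques is a standard procedure, see Tarjan (1985), and Malvestuto (1989) applied such splitting to maximum-entropy extensions. Lemma 2 is the entropy form of the familiar factorization of maximum-likelihood estimates, see Haberman (1974) and Lauritzen (1996), Chapter 4.

The closest antecedents of Section 3 concern triangulated graphs, whose prime sets are the cliques. There (3) is essentially Haberman's recursion for adjusted replication numbers, recalled in Section 5.3 of Matúš (1994). Byrne and Dawid (2015), Lemma 3.12 and Theorem 3.13, prove the corresponding case of Fact A. They then use a perfect ordering to identify the Möbius inverse of the indicator of cliques with the clique and separator exponents. Studený and Cussens (2017) also use this inversion. The step added here is (4): counting components determines $\kappa$ on all cliques of an arbitrary graph, and (3) then settles the remaining sets.

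**5.2. Example.** Let $G$ be the four-cycle $\mathsf{abcd}$ with two pendant edges $\mathsf{ae}$ and $\mathsf{af}$. Split $N$ into $\mathsf{abcdf}$ and $\mathsf{abe}$, using the needlessly large cut $\mathsf{ab}$. Then split both sets at $\mathsf a$. The pieces are $\mathsf{abcd},\mathsf{af},\mathsf{ab},\mathsf{ae}$, and the cuts are $\mathsf{ab},\mathsf a,\mathsf a$. The piece $\mathsf{ab}$ is not maximal prime, and it cancels against the first cut. What remains is
$$\pi_N=\pi_{\mathsf{abcd}}\,Q_{\mathsf{ae}}\,Q_{\mathsf{af}}\,/\,Q_{\mathsf a}^2 ,$$
in agreement with $\iota_G(\mathsf a)=2$ and $\iota_G(\mathsf{ab})=0$.

**5.3. Comparison with earlier proofs.** The original proof rests on eight facts about graphs and three lemmas. It shows how the maximal prime sets, the relatively minimal separating cliques and the index behave under splitting at a minimal separating clique, and again under a canonical triangulation. It then uses the global Markov property of $\pi_N$, and an auxiliary extension problem on the triangulated graph, to prove that $\pi_N$ has the marginals $\pi_L$, $L\in\vee_{\rm pr}(G)$.

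A second route uses the theorem of Leimer (1993) that the maximal prime sets have an ordering with the running intersection property, whose intersections are the relatively minimal separating cliques. For hypergraphs see Malvestuto and Moscarini (2000). One iterates the single-split formula along such an ordering. The resulting likelihood formulas appear in Hara and Takemura (2008) for Gaussian models and in Hara et al. (2009) for contingency tables. This route leaves the combinatorial work to the structure theorem, and the multiplicities of the intersections must still be identified with $\iota_G$.

In the present proof, Lemma 1 and Facts A–C replace all of this combinatorics. No cut has to be minimal, no ordering or triangulation is constructed, and the global Markov property is not invoked. The two families and the index are considered only in $G$ itself, so they never have to be compared with those of another graph. That each $\pi_L$, $L\in\vee_{\rm pr}(G)$, is a marginal of $\pi_N$ comes as a by-product, because $\kappa(L)=1$ forces $L$ to be a piece.

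## 6. APPENDIX

In the first two proofs, $(U,V)$ is a split of $M$ and $S=U\cap V$.

**Proof of Fact A.** Let $T\subset M$. Since $c(T-S)\le1$, the set $T$ cannot meet both $U-S$ and $V-S$. So it lies in $U$ or in $V$, and it lies in both exactly when $T\subset S$. This gives
$$[T\subset M]=[T\subset U]+[T\subset V]-[T\subset S].$$
If $T\not\subset M$, all four terms vanish. ∎

**Proof of Fact B.** The graph $G_{M-T}$ is the union of $G_{U-T}$ and $G_{V-T}$, which overlap in the clique $S-T$. If this clique is empty, the union is disjoint. Otherwise it lies in one component of each graph, and only these two components merge. In both cases
$$c(M-T)=c(U-T)+c(V-T)-c(S-T).$$
Constant functions are additive as well, and the claim follows. ∎

**Proof of Fact C.** Every component of $N-T$ has its boundary in $T$, and we count the components according to this boundary. Let $K\subset T$. The components of $N-K$ with boundary $K$ are simply the nonempty connected sets with boundary $K$. There are $\iota_G(K)+1$ such sets, and those disjoint from $T$ are exactly the components of $N-T$ with boundary $K$.

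If $K=T$, all of them are disjoint from $T$. If $K\ne T$, exactly one meets $T$. Indeed, the nonempty clique $T-K$ lies in a single component of $N-K$, and this component has boundary $K$ because $T$ is a clique. In this case, therefore, $\iota_G(K)\ge0$, and exactly $\iota_G(K)$ of the sets are disjoint from $T$. Summing over $K$ gives $c(N-T)=1+\sum_{K\subset T}\iota_G(K)$. ∎
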